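\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\QED{\hfill $\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large \bf An Exact Series Criterion for Konnov's Adaptive\\[4pt]
Step-size Choice on Strongly Monotone H\"older Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov's adaptive step-size procedure replaces line-search with a majorant
sequence $\tau_l\to0$, which advances after each failed descent test. Applied
to the gap function, it solves strongly monotone variational inequalities with
locally Lipschitz mappings for any majorants. We study how far the Lipschitz
condition can be relaxed when the majorants are non-increasing and serve as
the step-sizes. We assume that the mapping is strongly monotone and locally
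H\"older with exponent $\nu$ on a neighborhood of the feasible set, the descent
parameter is less than the monotonicity constant, and the initial gap is below
the reset level. For $\nu>1/2$ all majorants give convergence. For
$1/3<\nu\le1/2$ the method converges on all such problems if and only if
$\sum\tau_l^{(1-\nu)/(2\nu)}=\infty$. For $\nu\le1/3$ it converges on all
unconstrained problems if and only if $\sum\tau_l=\infty$. Necessity is shown
by equations in the plane on which the iterates tend to a non-solution from an
open set of starting points. For geometric majorants and $1/2<\nu<1$, we also
show that the worst-case number of iterations on unconstrained problems has
the exact order $\varepsilon^{-(2-2\nu)/(2\nu-1)}$.
\end{abstract}

\section{Introduction}\label{sc:1}

A common way to solve a variational inequality is to minimize a gap function.
Fukushima \cite{Fuk92} showed that, for a smooth strongly monotone mapping, the
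projection residual is a descent direction for the regularized gap function.
Line-search methods based on gap functions were later extended to locally
Lipschitz mappings; see e.g. \cite{Kon06,PPP09,LMY22}. Descent methods for
non-Lipschitz complementarity problems were studied in \cite{FJL01,Taw09}
under generalized differentiability assumptions.

Each trial of a line-search requires a value of the mapping and a projection.
Konnov \cite{Kon18} proposed a procedure with only one trial per iteration. Its
step-size is bounded by the current element of a majorant sequence
$\tau_l\to0$, and the index $l$ grows only when a descent test fails. By
\cite[Theorem 5.1]{Kon18}, the resulting gap function method converges for
strongly monotone locally Lipschitz mappings, with no condition on the decay of
the majorants. The computations in \cite{Kon18} reduce the step-size
geometrically, which the divergent series rule would not allow.

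It is natural to ask how much of this freedom is due to the Lipschitz
condition. The problems themselves remain tractable without it. Projection
methods with line-search solve continuous monotone problems \cite{SS99}, and
rates under H\"older conditions are known for gradient steps tuned to the
accuracy \cite{CKW25} and for extragradient methods \cite{YCGL26}. These
results do not cover Konnov's procedure, where failed tests reduce the
step-size permanently. We know of no earlier published analysis of his gap
function method for non-Lipschitz mappings.

In this paper, we answer the question for non-increasing majorants and the
largest step-sizes that the procedure permits. The mapping is assumed to be
strongly monotone and locally H\"older with exponent $\nu$ on a neighborhood of
the feasible set. As in \cite{Kon18}, the descent parameter is less than the
monotonicity constant. We also take the initial gap strictly below the level
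at which the method returns to its best point. Then the method converges on
all problems of the class exactly under the following conditions.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Exponent & Feasible sets & Condition on the majorants\\
\hline
$1/2<\nu\le1$ & closed convex & none\\
$1/3<\nu\le1/2$ & closed convex & $\sum\tau_l^{(1-\nu)/(2\nu)}=\infty$\\
$0<\nu\le1/3$ & $\mathbb{R}^n$ & $\sum\tau_l=\infty$\\
\hline
\end{tabular}
\end{center}
The first line is a short extension of Konnov's theorem. Sufficiency in the
third line is essentially the classical divergent series result; cf.
\cite{Bru73}. Our main results are the second line and the examples proving
necessity. The second line admits summable majorants. The reason is that, away
from the solution and up to a summable error, each failure with a small
step-size $\lambda$ is followed by a decrease of the gap of order at least
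$\lambda^{(1-\nu)/(2\nu)}$, which is much greater than $\lambda$. The examples
show that this order is exact.

In particular, geometric majorants can fail at $\nu=1/2$. For $1/2<\nu<1$ we
prove that, on unconstrained problems, they need
$\Theta(\varepsilon^{-(2-2\nu)/(2\nu-1)})$ iterations in the worst case to come
within distance $\varepsilon$ of the solution. For comparison, a tuned constant
step-size needs $O(\varepsilon^{-(2-2\nu)}\ln(1/\varepsilon))$ iterations by
\cite[Theorem 3]{CKW25}. That theorem is stated for gradients and a starting
point near the solution, but its proof uses only strong monotonicity and the
H\"older bound.

Section \ref{sc:2} collects properties of the gap function and of monotone
mappings. Section \ref{sc:3} describes the method and proves the sufficient
conditions. The examples are constructed in Section \ref{sc:4}, and the
complexity bounds are derived in Section \ref{sc:5}.

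\section{Preliminary Properties}\label{sc:2}

We consider the variational inequality (VI for short) of finding $x^*\in D$
such that
\begin{equation}\label{eq:2.1}
\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in D,
\end{equation}
under the following assumptions.

\medskip
{\bf (A1)} {\em The set $D\subseteq\mathbb{R}^n$ is nonempty, closed and
convex, and lies in an open convex set $Y$. The mapping $G:Y\to\mathbb{R}^n$ is
strongly monotone with constant $\mu>0$, i.e.
$\langle G(x')-G(x),x'-x\rangle\ge\mu\|x'-x\|^2$ for $x,x'\in Y$.}

{\bf (A2)} {\em The mapping $G$ is H\"older continuous with exponent
$\nu\in(0,1]$ on each compact subset of $Y$.}
\medskip

Note that \cite{Kon18} requires monotonicity only on $D$. We use it outside $D$
only through Lemma \ref{lm:2.2}. As in the experiments of \cite{Kon18}, we take
the regularization parameter equal to one. For $x\in D$ we set
$$
\varphi(x)=\max_{v\in D}\{\langle G(x),x-v\rangle-\tfrac12\|x-v\|^2\}.
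$$
The maximum is attained at $y(x)=\pi_D[x-G(x)]$, where $\pi_D$ is the
projection onto $D$. We write $d(x)=y(x)-x$. If $D=\mathbb{R}^n$, then
(\ref{eq:2.1}) is the equation $G(x)=0$, and $d=-G$, $\varphi=\frac12\|G\|^2$.

The following facts are standard; see \cite{Fuk92} and
\cite[Theorem 2.3.3 and Chapter 10]{FP03}.

\begin{proposition}\label{pro:2.1}
Let {\bf (A1)} and {\bf (A2)} hold. Then VI (\ref{eq:2.1}) has a unique
solution $x^*$. It is the only zero of $d$ and of $\varphi$ in $D$. Both $d$
and $\varphi$ are continuous, and
\begin{gather}
\|d(x')-d(x)\|\le\|G(x')-G(x)\|+2\|x'-x\|,\label{eq:2.2}\\
\varphi(x)\ge\tfrac12\mu\min\{1,\mu\}\|x-x^*\|^2.\label{eq:2.3}
\end{gather}
\end{proposition}
Here (\ref{eq:2.2}) holds because $\pi_D$ is non-expansive, and (\ref{eq:2.3})
follows by taking $v=x+\min\{1,\mu\}(x^*-x)$ in the definition of $\varphi$.

The function $\varphi$ need not be locally Lipschitz. We therefore replace the
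generalized gradients used in \cite{Kon18} with a direct estimate.

\begin{lemma}\label{lm:2.1}
Let $x,x'\in D$, $d=d(x)$ and $\Delta=G(x')-G(x)$. Then
$\langle G(x)+d,d\rangle\le0$ and
$$
\varphi(x')-\varphi(x)\le\langle G(x)+d,x'-x\rangle-\langle\Delta,d\rangle
+\tfrac12\|\Delta\|^2 .
$$
\end{lemma}
{\bf Proof.} The projection property gives $\langle G(x)+d,v-y(x)\rangle\ge0$
for $v\in D$. The choice $v=x$ proves the first assertion. For any $v\in D$ set
$u=v-x'-d=(v-y(x))-(x'-x)$. Then
\begin{align*}
\langle G(x'),x'-v\rangle-\tfrac12\|x'-v\|^2
={}&\varphi(x)-\langle G(x)+d,u\rangle-\langle\Delta,d\rangle\\
&-\langle\Delta,u\rangle-\tfrac12\|u\|^2 .
\end{align*}
The second term on the right is at most $\langle G(x)+d,x'-x\rangle$, and the
last two terms together are at most $\frac12\|\Delta\|^2$. \QED

The next lemma bounds the deviation of $G$ from an affine mapping along a
segment. Its proof is a quantitative form of Minty's device of testing
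monotonicity at a perturbed point \cite{Min62}.

\begin{lemma}\label{lm:2.2}
Let {\bf (A1)} and {\bf (A2)} hold and let $X\subseteq D$ be compact and
convex. There is a constant $C$ such that, for $x,x'\in X$ and
$\theta\in[0,1]$,
$$
\|G((1-\theta)x+\theta x')-(1-\theta)G(x)-\theta G(x')\|\le CE^{\nu/(1+\nu)},
$$
where $E=\langle G(x')-G(x),x'-x\rangle$.
\end{lemma}
{\bf Proof.} We may assume $x\ne x'$, so that $E>0$. Take $\rho_0>0$ such that
the closed $\rho_0$-neighborhood of $X$ lies in $Y$, and let $L$ be the
H\"older constant of $G$ there. Set $\bar x=(1-\theta)x+\theta x'$ and
$\bar g=(1-\theta)G(x)+\theta G(x')$. For a unit vector $u$ and
$0<\rho\le\rho_0$, the point $z=\bar x+\rho u$ satisfies
\begin{align*}
0&\le(1-\theta)\langle G(z)-G(x),z-x\rangle
+\theta\langle G(z)-G(x'),z-x'\rangle\\
&=\theta(1-\theta)E+\rho\langle G(z)-\bar g,u\rangle .
\end{align*}
Since $u$ is arbitrary, $\|\bar g-G(\bar x)\|\le E/\rho+L\rho^\nu$. It remains
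to take $\rho=\rho_0(E/E_0)^{1/(1+\nu)}$, where $E_0$ is the maximum of $E$ on
$X\times X$. \QED

We also recall a property of monotone evolution equations. It applies here
because a continuous monotone mapping on $\mathbb{R}^n$ is maximal monotone.

\begin{proposition}\label{pro:2.2}
{\rm\cite[Theorem 3.1]{Bre73}} Let $G:\mathbb{R}^n\to\mathbb{R}^n$ be
continuous and monotone. For each initial point, the equation $\dot u=-G(u)$
has a solution on $[0,\infty)$, along which $\|G(u(t))\|$ is non-increasing.
\end{proposition}

\section{The Method and Sufficient Conditions for Convergence}\label{sc:3}

Throughout the paper we fix $\beta\in(0,1)$, $\gamma>0$, and majorants
$$
1>\tau_0\ge\tau_1\ge\dots>0,\qquad\tau_l\to0 .
$$
We study the following implementation of the gap function method of
\cite{Kon18}.

\medskip
\noindent{\bf Method (SBM).}

{\em Step 0:} Take $x^0\in D$ with $\varphi(x^0)<\gamma$. Set $k=0$ and $l=0$.

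{\em Step 1:} Compute $d^k=d(x^k)$ and stop if $d^k=0$. Set $\lambda_k=\tau_l$
and $z^{k+1}=x^k+\lambda_kd^k$.

{\em Step 2:} Increase $l$ by one unless
\begin{equation}\label{eq:3.1}
\varphi(z^{k+1})\le\varphi(x^k)-\beta\lambda_k\|d^k\|^2 .
\end{equation}

{\em Step 3:} If $\varphi(z^{k+1})\le\gamma$, set $x^{k+1}=z^{k+1}$. Otherwise
let $x^{k+1}$ be a point among $x^0,\dots,x^k$ with the least value of
$\varphi$. Increase $k$ by one and return to Step 1.
\medskip

The implementation tested in \cite{Kon18} corresponds to
$\tau_l=0.9^l\tau_0$. We call $l$ the {\em counter}. Iteration $k$ is a
{\em failure} if (\ref{eq:3.1}) is violated, and $F$ denotes the set of
failures. The step-sizes $\lambda_k$, $k\in F$, are $\tau_0,\tau_1,\dots$ in
this order. The second alternative in Step 3 is a {\em reset}. We always have
$\varphi(x^{k+1})\le\varphi(z^{k+1})$. We say that (SBM) {\em solves} the
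problem if it stops at $x^*$ or $x^k\to x^*$.

In the rest of this section, {\bf (A1)} and {\bf (A2)} hold and $\beta<\mu$. By
(\ref{eq:2.3}), the set $D_\gamma=\{x\in D:\varphi(x)\le\gamma\}$ is compact.
All the points $x^k$ and $z^k$ lie in the compact set
$X={\rm conv}(D_\gamma\cup y(D_\gamma))$. Lemma \ref{lm:2.1} and strong
monotonicity give
$$
\varphi(z^{k+1})-\varphi(x^k)\le-\mu\lambda_k\|d^k\|^2
+\tfrac12\|G(z^{k+1})-G(x^k)\|^2 ,
$$
hence
\begin{equation}\label{eq:3.2}
\|G(z^{k+1})-G(x^k)\|^2>2(\mu-\beta)\lambda_k\|d^k\|^2\quad\forall k\in F.
\end{equation}

For $1/3<\nu\le1/2$ we set
$$
p=\frac{1-\nu}{2\nu}\in[\tfrac12,1),\qquad
q=\frac{1+\nu}{\nu}=2p+2\in[3,4),\qquad b=\frac{\nu(1-p)}{1-\nu}>0 .
$$
An interval of iterations $[k,k')$ is called {\em regular} if $x^i=z^i$ for
$k<i<k'$.

The key observation is as follows. By (\ref{eq:3.2}), $G$ changes rapidly
during a failure. The H\"older condition does not allow it to keep this rate
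for long. By Lemma \ref{lm:2.2}, it can slow down only if its component along
the trajectory grows, and this decreases $\varphi$. The comparison of first and
second differences below is in the spirit of Marchaud's inequality.

\begin{lemma}\label{lm:3.1}
Let $1/3<\nu\le1/2$. For each $\varepsilon>0$ there are positive numbers $h_0$,
$\kappa$, $C_0$ with the following property. Let $k\in F$,
$\|d^k\|\ge\varepsilon$, $h=\lambda_k\le h_0$, and let $[k,k')$ be a regular
interval with $\lambda_{k'-1}\ge h/2$. Set
$$
S_j=\varphi(z^j)-\varphi(x^k)+\kappa\sum_{i=k}^{j-1}\lambda_i^p .
$$
Then either $S_j\le0$ for some $j\in(k,k']$, or $S_{k'}\le C_0h^b$.
\end{lemma}
{\bf Proof.} The letters $c$ and $C$ denote positive constants that do not
depend on $k$, $k'$ or $h$. Set $J=k'-k$, $v^0=x^k$, and, for $1\le j\le J$,
$$
v^j=z^{k+j},\qquad T_j=\sum_{i=0}^{j-1}\lambda_{k+i},\qquad
\omega_j=\max_{i\le j}\|G(v^i)-G(v^0)\| .
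$$
We compare $\omega_j$ with
$$
\psi_j=c_0(T_j^2h^{p-1})^{1/q}=c_0h^{1/2}(T_j/h)^{2/q},\qquad
c_0=\varepsilon\sqrt{2(\mu-\beta)} .
$$
Since $T_j\ge h$, $2/q>1/2$, and all the step-sizes lie in $[h/2,h]$, we have
\begin{equation}\label{eq:3.3}
\psi_j\ge c_0T_j^{1/2},\qquad
\sum_{i=0}^{j-1}\lambda_{k+i}^p\le2T_jh^{p-1}.
\end{equation}
By (\ref{eq:3.2}), $\omega_1>\psi_1$. Since $d$ is bounded on $X$,
{\bf (A2)} gives $\omega_j\le CT_j^\nu$. Thus $\omega_j\ge\psi_j$ implies
$T_j^2h^{p-1}\le CT_j^{1+\nu}$, that is,
\begin{equation}\label{eq:3.4}
\omega_j\ge\psi_j\quad\Longrightarrow\quad
T_jh^{p-1}\le CT_j^\nu\ \mbox{ and }\ T_j^\nu\le Ch^b .
\end{equation}

\textit{Case 1: $\omega_j\ge\psi_j$ for all $j\le J$.}\\
By (\ref{eq:3.4}), $T_J\le1$ if $h_0$ is small. Lemma \ref{lm:2.1} then gives
$\varphi(v^J)-\varphi(v^0)\le CT_J^\nu$. Together with (\ref{eq:3.3}) and
(\ref{eq:3.4}), this yields $S_{k'}\le C_0h^b$ for any $\kappa\le1$.

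\textit{Case 2: There is a first index $j\ge2$ with $\omega_j<\psi_j$.}\\
Write $T=T_j$, $\psi=\psi_j$, $\Delta=G(v^j)-G(v^0)$ and
$E=\langle\Delta,v^j-v^0\rangle$. Since $T\le2T_{j-1}$, relation
(\ref{eq:3.4}) shows that $T$ is uniformly small when $h_0$ is small. In
particular, $T\le T^{1/2}\le\psi/c_0$. Hence (\ref{eq:2.2}) gives
$\|d(v^i)-d^k\|\le C\psi$ for $i\le j$, and so
\begin{equation}\label{eq:3.5}
\|v^i-v^0-T_id^k\|\le CT\psi,\qquad1\le i\le j .
\end{equation}
With $\theta_i=T_i/T$, the point $v^i$ is therefore within distance $CT\psi$ of
$(1-\theta_i)v^0+\theta_iv^j$. Lemma \ref{lm:2.2} and {\bf (A2)} now imply
\begin{equation}\label{eq:3.6}
\|G(v^i)-G(v^0)\|\le\theta_i\psi+CE^{1/q}+C(T\psi)^\nu .
\end{equation}

Let $m=\lfloor j/2\rfloor$ and $\theta=\theta_m$. The step-sizes do not
increase, so $\theta\ge m/j\ge1/3$. Also $T-T_m\ge mh/2\ge T_m/2$, so
$\theta\le2/3$. Taking the maximum over $i\le m$ in (\ref{eq:3.6}), we obtain
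$$
\theta^{2/q}\psi=\psi_m\le\omega_m\le\theta\psi+CE^{1/q}+C(T\psi)^\nu .
$$
Here $\theta^{2/q}-\theta\ge\theta^{2/3}-\theta\ge c$, whereas (\ref{eq:3.3})
gives $(T\psi)^\nu\le CT^{(3\nu-1)/2}\psi$. Since $\nu>1/3$, it follows that
$E\ge c\psi^q$ if $h_0$ is small.

By (\ref{eq:3.5}), $\langle\Delta,d^k\rangle\ge E/T-C\psi^2$. Using Lemma
\ref{lm:2.1} and $T\le\psi^2/c_0^2$, we get
$$
\varphi(v^0)-\varphi(v^j)\ge\langle\Delta,d^k\rangle-CT-\tfrac12\psi^2
\ge\frac{\psi^q}{T}\left(c-CT\psi^{-2p}\right).
$$
By (\ref{eq:3.3}), $T\psi^{-2p}\le CT^{1-p}$, which is small for small $h_0$.
Moreover, $\psi^q/T=c_0^qTh^{p-1}$. The second inequality in (\ref{eq:3.3}) now
gives $S_{k+j}\le0$ for a sufficiently small $\kappa>0$. \QED

\begin{lemma}\label{lm:3.2}
Let $\nu$, $\varepsilon$, $h_0$, $\kappa$ be as in Lemma \ref{lm:3.1}. There is
a constant $C_1$ such that
$$
\varphi(z^{k'})\le\varphi(x^k)-\kappa\sum_{i\in F\cap[k,k')}\lambda_i^p
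+C_1\lambda_k^b
$$
for each regular interval $[k,k')$ on which $\lambda_i\le h_0$ and
$\|d^i\|\ge\varepsilon$.
\end{lemma}
{\bf Proof.} Split $[k,k')$ into the groups of indices $i$ with
$2^{-m-1}\lambda_k<\lambda_i\le2^{-m}\lambda_k$, $m=0,1,\dots$ Each nonempty
group is a regular interval, which we traverse from left to right. An iteration
outside $F$ does not increase $\varphi$. At a failure we apply Lemma
\ref{lm:3.1} to the remainder of the group. In its first alternative we
continue from the index $j$ that it provides. In its second alternative we
reach the end of the group with an error at most $C_0(2^{-m}\lambda_k)^b$.
Every failure is covered in this way, and each group contributes at most one
error. Summation gives the result with $C_1=C_0/(1-2^{-b})$. \QED

\begin{theorem}\label{thm:3.1}
Let {\bf (A1)} and {\bf (A2)} hold and $\beta<\mu$. Then (SBM) solves VI
(\ref{eq:2.1}) from every $x^0\in D$ with $\varphi(x^0)<\gamma$ under each of
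the following conditions:

(i) $\nu>1/2$;

(ii) $1/3<\nu\le1/2$ and $\sum_l\tau_l^{(1-\nu)/(2\nu)}=\infty$;

(iii) $D=\mathbb{R}^n$ and $\sum_l\tau_l=\infty$.
\end{theorem}
{\bf Proof.} We may assume that the method does not stop. If $F$ is finite,
then $\lambda_k$ is eventually constant and (\ref{eq:3.1}) gives $d^k\to0$.
Hence $x^*$ is the only limit point of the bounded sequence $\{x^k\}$. Suppose
from now on that $F$ is infinite, so that $\lambda_k\to0$.

\textit{Case 1: Condition (i) holds.}\\
By (\ref{eq:3.2}) and {\bf (A2)}, $\|d^k\|^2\le C\lambda_k^{2\nu-1}$ for
$k\in F$. Thus $x^k$ and $z^{k+1}$ tend to $x^*$ along $F$, and
$\varphi(x^{k+1})\to0$ along $F$. The other iterations decrease $\varphi$.
Therefore $\varphi(x^k)\to0$, and $x^k\to x^*$ by (\ref{eq:2.3}).

In the other two cases we first establish the following property.

\smallskip
{\bf (P)} {\em If $0<\gamma_1<\gamma_2\le\gamma$, then, for all large $k$, the
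inequality $\varphi(x^k)\le\gamma_1$ implies $\varphi(z^j)\le\gamma_2$ for all
$j>k$.}
\smallskip

\noindent After a reset the gap is at most $\varphi(x^0)$. Hence {\bf (P)} with
$\gamma_1=\varphi(x^0)$ and $\gamma_2=\gamma$ shows that the number of resets
is finite.

\textit{Case 2: Condition (ii) holds.}\\
By compactness, $\|d(x)\|\ge\varepsilon>0$ whenever
$\gamma_1\le\varphi(x)\le\gamma$. Suppose that $k$ is large,
$\varphi(x^k)\le\gamma_1$, and $j>k$ is the first index with
$\varphi(z^j)>\gamma_2$. Then $[k,j)$ is regular. Let $i$ be the last index in
$[k,j)$ with $\varphi(x^i)\le\gamma_1$. Since $\varphi$ is uniformly continuous
on $X$ and $\lambda_i$ is small,
$\varphi(z^{i+1})\le(\gamma_1+\gamma_2)/2$. Thus $i+1<j$, and Lemma
\ref{lm:3.2} on $[i+1,j)$ gives
$$
\varphi(z^j)\le(\gamma_1+\gamma_2)/2+C_1\lambda_k^b\le\gamma_2 ,
$$
a contradiction. This proves {\bf (P)}.

All sufficiently late intervals are therefore regular. If
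$\liminf\varphi(x^k)>0$, Lemma \ref{lm:3.2} with $k'\to\infty$ gives
$\sum_l\tau_l^p=\sum_{k\in F}\lambda_k^p<\infty$, contrary to (ii). So
$\liminf\varphi(x^k)=0$. Property {\bf (P)} with arbitrarily small $\gamma_2$
now yields $\varphi(x^k)\to0$, and hence $x^k\to x^*$.

\textit{Case 3: Condition (iii) holds.}\\
Fix $k$. Let $x(t)$ start at $x^k$ and traverse the segments $[x^i,z^{i+1}]$,
$i\ge k$, with velocities $d^i$. We stop it at the first trial point that
causes a reset, if there is one. Then
$\|\dot x+G(x)\|\le C\lambda_k^\nu$ almost everywhere. Let $u(t)$ be the
solution in Proposition \ref{pro:2.2} with $u(0)=x^k$. We have
$$
\frac12\frac{d}{dt}\|x-u\|^2\le-\mu\|x-u\|^2+C\lambda_k^\nu\|x-u\|,
$$
so $\|x(t)-u(t)\|\le C\lambda_k^\nu/\mu$. Since
$\varphi(u(t))\le\varphi(x^k)$, uniform continuity of $\varphi$ on $X$ gives
{\bf (P)}. For large $k$ there are no further resets, and $x(t)$ is defined for
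all $t\ge0$ because $\sum\tau_l=\infty$. Strong monotonicity gives
$u(t)\to x^*$. Hence $\limsup_i\|x^i-x^*\|\le C\lambda_k^\nu/\mu$, and we let
$k\to\infty$. \QED

\section{Necessity of the Series Conditions}\label{sc:4}

We now construct equations in the plane for which the method fails. In the
construction we assume that
$$
\tfrac13\le\nu\le\tfrac12,\qquad p=\frac{1-\nu}{2\nu}\in[\tfrac12,1],\qquad
\sum_l\tau_l^p<\infty ,
$$
and write $x=(s,t)$. The iterates will move to the right near the $s$-axis
through a sequence of small rectangles. In the $l$-th rectangle the mapping has
a fast rotational part, which makes the step-size $\tau_l$ fail. Monotonicity
is restored by adding $O(\tau_l^p)$ to the first component of the mapping.
These additions are summable, so all the rectangles can be placed before the
solution.

Fix a $C^\infty$ function $\chi$ that vanishes outside $[-2,2]$ and satisfies
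$\chi(u)=u$ on $[-1,1]$. Let $K\ge1$ bound $|\chi|$, $|\chi'|$ and $|\chi''|$.
Choose $M\ge320K^2$ so large that $\eta=12K^2(8K^2/M)^{1/3}$ satisfies
\begin{equation}\label{eq:4.1}
\eta<\tfrac14,\qquad(\tfrac14-\eta)^2>34M^{-2}+16K^2\eta .
\end{equation}
Set
$$
a_l=M\tau_l^{1/2},\quad w_l=a_l^{1/\nu},\quad H_l=4\tau_l,\quad
e_l=-(4M^2+20)\sum_{i\ge l}\tau_i^p .
$$
Since $w_l^{1-\nu}=w_l/a_l=M^{2p}\tau_l^p$, we have
\begin{equation}\label{eq:4.2}
M\tau_l\le w_l^{1-\nu}\le M^2\tau_l^p,\qquad
\tau_la_l\le w_l/M,\qquad e_{l+1}-(e_l+5H_l)\ge4M^2\tau_l^p .
\end{equation}
In particular, the strips $\Sigma_l=\{(s,t):e_l<s<e_l+4H_l\}$ are disjoint. Fix
$m\ge2$ such that
\begin{equation}\label{eq:4.3}
\tau_m<\tau_{m-1},\quad e_m\ge-\tfrac12,\quad8K^2a_m\le1,\quad
K^2M^{2p+2}\sum_{l\ge m}\tau_l^p\le\tfrac14 .
\end{equation}

Let $N>m$ be an integer or $N=\infty$, with $w_\infty=0$. Finite values of $N$
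are needed in Section \ref{sc:5}. With $\xi_l(s)=(s-e_l)/H_l-2$, define
\begin{gather*}
\Phi_l(s,t)=a_lw_l\,\chi(\xi_l(s))\,\chi(t/w_l),\qquad
U_l=(-\partial_s\Phi_l,\ \partial_t\Phi_l),\\
A_l(s)=K\frac{a_lw_l}{H_l}\int_{-\infty}^{\xi_l(s)}|\chi''(u)|\,du,\qquad
B(t)=6K^2\,t\max\{|t|,w_N\}^{\nu-1},
\end{gather*}
where $B(0)=0$, and set
$$
V(s,t)=(0,B(t))+\sum_{m\le l<N}\big[U_l(s,t)+(A_l(s),0)\big].
$$

\begin{lemma}\label{lm:4.1}
The mapping $V$ is monotone, its first component satisfies $|V_1|\le1/2$, and
$\|V(x)-V(x')\|\le C\|x-x'\|^\nu$ on $\mathbb{R}^2$. For finite $N$, it is also
Lipschitz with constant $Cw_N^{\nu-1}$. The constant $C$ does not depend on
$N$.
\end{lemma}
{\bf Proof.} Both $A_l$ and $|\partial_s\Phi_l|$ are bounded by
$K^2a_lw_l/\tau_l=K^2M^{2p+2}\tau_l^p$. So $|V_1|\le1/2$ by (\ref{eq:4.3}).

We have $A_l'\ge|\partial_{ss}\Phi_l|$. For $l<N$ and almost all
$t\in[-2w_l,2w_l]$,
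$$
B'(t)\ge6K^2\nu(2w_l)^{\nu-1}\ge K^2w_l^{\nu-1}\ge|\partial_{tt}\Phi_l| .
$$
The strips are disjoint and $B$ is increasing. Hence, for any finite sum,
$$
S(s,t)=\sum_l\Big(\int_0^sA_l-\Phi_l(s,t)\Big)-\int_0^tB
$$
is convex in $s$ and concave in $t$. For such a function the mapping
$(\partial_sS,-\partial_tS)$ is monotone \cite{Roc70}. The mapping $V$ is of
this form or is a pointwise limit of such mappings, so it is monotone.

The function $B$ is odd and concave on $[0,\infty)$, and
$|B(t)|\le6K^2|t|^\nu$. Therefore
\begin{equation}\label{eq:4.4}
|B(t)-B(t')|\le12K^2|t-t'|^\nu .
\end{equation}
Since $\nu\le1/2$, we have $w_l\le M^3\tau_l$. It follows that $U_l$ and $A_l$
are bounded by $Ca_l=Cw_l^\nu$ and are Lipschitz with constant $Cw_l^{\nu-1}$.
Thus they are $\nu$-H\"older uniformly in $l$. Given $x$ and $x'$, at most two
intervals $[e_l,e_{l+1})$ contain $s$ or $s'$. For any other $l$, the mapping
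$U_l$ vanishes at both points, and $A_l(s)\ne A_l(s')$ only if the interval
lies between $s$ and $s'$. In that case
$|A_l(s)-A_l(s')|\le C(e_{l+1}-e_l)$. These terms sum to at most
$C\min\{|s-s'|,1\}$. This proves the H\"older bound. The Lipschitz bound
follows in the same way, since $B'\le6K^2w_N^{\nu-1}$. \QED

The next term brings the counter up to $m$ before the iterates enter the
strips. For a large number $\rho\ge4$ set
$$
s_k=(-1)^{m-k}\rho^{k+1},\quad g_k=\frac{s_k-s_{k+1}}{\tau_k}\quad
(0\le k\le m),\qquad\mbox{where }s_{m+1}=-\tfrac34,
$$
and let $P_k=g_k-s_k+2-V_1(s_k,0)$. As $\rho\to\infty$, uniformly in $N$,
$$
|g_k|\sim\rho^{k+2}/\tau_k,\quad P_k\sim g_k\quad(k<m);\qquad
g_m\sim\rho^{m+1}/\tau_m,\quad P_m\sim(1-\tau_m)g_m .
$$
Since $\tau_m<\tau_{m-1}$, we can fix $\rho$, independently of $N$, such that
$|g_0|<\dots<|g_m|$, each $P_k$ has the sign of $s_k$, and
$|P_k|<|P_{k+2}|$ for $k\le m-2$. Linear interpolation then gives a
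non-decreasing function $P$ with $P(s_k)=P_k$ for $k\le m$ and $P=0$ on
$[-3,3]$. We extend it by constants beyond the extreme nodes. It is bounded and
Lipschitz uniformly in $N$. Our mapping is
\begin{equation}\label{eq:4.5}
G(x)=x+V(x)+(P(s)-2,0).
\end{equation}
It satisfies {\bf (A1)} and {\bf (A2)} with $D=\mathbb{R}^2$ and $\mu=1$. Since
$|V_1|\le1/2$, the first coordinate of its zero $x^*$ lies in $[3/2,5/2]$.

\begin{lemma}\label{lm:4.2}
Apply (SBM) without resets to the mapping (\ref{eq:4.5}), starting from any
point in a sufficiently small neighborhood of $(s_0,0)$. Then $x^{m+1}$
satisfies $-1<s<-1/2$. From this iterate on, as long as $s\le1/2$, we have
$|t|\le1$, and an iteration with step-size $\lambda$ increases $s$ by an amount
in $[\lambda,4\lambda]$. For each integer $l$ with $m\le l\le N$, the first of
these iterates with $s\ge e_l$, if it exists, satisfies
\begin{equation}\label{eq:4.6}
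s\le e_l+H_l,\qquad|t|\le w_l/2,\qquad\mbox{counter}\ge l .
\end{equation}
\end{lemma}
{\bf Proof.} We have $G(s_k,0)=(g_k,0)$ for $k\le m$. If $x^0=(s_0,0)$, the
first $m$ iterations strictly increase $\varphi$, and $x^k=(s_k,0)$ for
$k\le m+1$. By continuity, for all nearby starting points the first $m$
iterations are failures and $x^{m+1}$ satisfies $-1<s<-1/2$ and $|t|<w_m/2$.

If $-1\le s\le1/2$, the first component $d_1=2-s-V_1$ of the direction lies in
$[1,4]$. This gives the assertion on the increase of $s$. In particular, $s$
grows by at most $H_l$ per iteration once the counter is at least $l$.

Consider an iterate outside the strips with $|t|\le1$ and counter at least $l$,
where $m\le l\le N$. Its second coordinate changes to
$t^+=t-\lambda(t+B(t))$. This is a move in the direction of zero of length at
most $7K^2\tau_l|t|^\nu$. If $|t|\le w_l/2$, this length is at most
$7K^2w_l/M\le w_l/2$ by (\ref{eq:4.2}). If $|t|>w_l/2$, it is at most
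$14K^2|t|/M\le|t|$ and at least $3\lambda|t|^\nu$. By the concavity of
$u\mapsto u^{1-\nu}$, we obtain
\begin{equation}\label{eq:4.7}
\begin{array}{lcl}
|t|\le w_l/2&\Longrightarrow&|t^+|\le w_l/2,\\[2pt]
|t|>w_l/2&\Longrightarrow&|t^+|^{1-\nu}\le|t|^{1-\nu}-\lambda .
\end{array}
\end{equation}
The first line proves (\ref{eq:4.6}) for $l=m$. Suppose that (\ref{eq:4.6})
holds for some $l<N$. We follow the later iterates as far as they advance.

\textit{Stage 1: The iterates cross $\Sigma_l$ with $|t|\le w_l$.}\\
Up to and including the first iterate with $s\ge e_l+4H_l$, we have
$s\le e_l+5H_l$. So the step-sizes used on the way sum to at most $20\tau_l$.
While $|t|\le w_l$, the second component of the direction satisfies
\begin{equation}\label{eq:4.8}
|d_2|\le w_l+6K^2a_l+K^2a_l\le8K^2a_l\le1 .
\end{equation}
By induction over these iterations, $t$ changes in total by at most
$160K^2\tau_la_l\le w_l/2$, and $|t|\le w_l$ throughout.

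\textit{Stage 2: The counter exceeds $l$ before the iterates leave
$\Sigma_l$.}\\
The first iterate with $s\ge e_l+H_l$ and its successor both lie in the
rectangle $|\xi_l(s)|\le1$, $|t|\le w_l$. Suppose that the counter still equals
$l$ at the first of them. In this rectangle $\Phi_l=a_l\xi_l(s)t$, while $P$
and all the $A_i$ are constant. Hence the increment of $G$ is
$$
\Delta=\tau_ld+\frac{a_l}{4}(-d_2,d_1)+(0,B(t^+)-B(t)).
$$
By (\ref{eq:4.2}), (\ref{eq:4.4}) and (\ref{eq:4.8}),
$$
|B(t^+)-B(t)|\le12K^2(8K^2w_l/M)^\nu\le\eta a_l .
$$
Since $1\le\|d\|^2\le17$ and $\tau_l=a_l^2/M^2$, we get
$$
\|\Delta\|\ge(\tfrac14-\eta)a_l,\qquad
\langle\Delta,d\rangle\le(17M^{-2}+8K^2\eta)a_l^2 .
$$
The increment of $2\varphi$ equals $\|\Delta\|^2-2\langle\Delta,d\rangle$,
which is positive by (\ref{eq:4.1}). Thus this iteration is a failure.

\textit{Stage 3: The iterates return towards the axis.}\\
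They leave $\Sigma_l$ with $s\le e_l+5H_l$, $|t|\le w_l$ and counter at least
$l+1$. By (\ref{eq:4.2}), the step-sizes needed to reach $s\ge e_{l+1}$ sum to
at least $M^2\tau_l^p\ge w_l^{1-\nu}$. Relations (\ref{eq:4.7}), with $l+1$ in
place of $l$, give $|t|\le w_{l+1}/2$ on arrival. This proves (\ref{eq:4.6})
for $l+1$.

In all the stages $|t|\le w_m\le1$. For finite $N$, this bound persists beyond
$e_N$ by (\ref{eq:4.7}), since $V$ has no terms $U_l$ with $l\ge N$. \QED

Resets are excluded by scaling. For $R>0$ set
\begin{equation}\label{eq:4.9}
G_R(x)=RG(x/R).
\end{equation}
This mapping is also strongly monotone with constant $1$. The scaling
multiplies the iterates without resets by $R$ and both sides of (\ref{eq:3.1})
by $R^2$. The iterates in Lemma \ref{lm:4.2} with $s\le1/2$, together with
$x^0,\dots,x^m$, lie in a bounded set. On this set $\varphi\le\Gamma$, with
$\Gamma$ independent of $N$. If $R^2\Gamma<\gamma$, the scaled points are
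therefore iterates of (SBM) itself.

\begin{theorem}\label{thm:4.1}
Let $0<\nu\le1/2$ and $\sum_l\tau_l^{\min\{1,(1-\nu)/(2\nu)\}}<\infty$. For any
$\beta\in(0,1)$ and $\gamma>0$, there is a mapping satisfying {\bf (A1)} and
{\bf (A2)} with $D=\mathbb{R}^2$ and $\mu=1$ such that, from every point of a
nonempty open set, (SBM) makes no resets and converges to a point that is not a
solution.
\end{theorem}
{\bf Proof.} An example for $\nu=1/3$ also serves for all smaller exponents, so
let $\nu\ge1/3$. Take $N=\infty$ in Lemma \ref{lm:4.2}. An iterate $x^k$,
$k>m$, with $s\ge0$ would have counter at least $l$ for every $l$, which is
impossible. Hence $s<0$ for all $k>m$. Each of these iterations increases $s$
by at least $\lambda_k$, so $\sum\lambda_k<\infty$. The directions are bounded,
and therefore $\{x^k\}$ converges to a point with $s\le0$. This point differs
from $x^*$. It remains to pass to $G_R$ with $R^2\Gamma<\gamma$. \QED

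Theorems \ref{thm:3.1} and \ref{thm:4.1} together give the criterion.

\begin{theorem}\label{thm:4.2}
Fix $\beta\in(0,1)$, $\gamma>0$ and non-increasing majorants $\tau_l\in(0,1)$
tending to zero. Consider all the problems satisfying {\bf (A1)} with
$\mu>\beta$ and {\bf (A2)} with a given $\nu$, and all the starting points
$x^0\in D$ with $\varphi(x^0)<\gamma$.

(i) If $1/3<\nu\le1/2$, then (SBM) solves all of them if and only if
$\sum_l\tau_l^{(1-\nu)/(2\nu)}=\infty$.

(ii) If $0<\nu\le1/3$, then (SBM) solves all the unconstrained ones if and only
if $\sum_l\tau_l=\infty$.
\end{theorem}

For example, let $\tau_l=\tau_0(l+1)^{-\delta}$. If $1<\delta\le2$, convergence
is guaranteed exactly for $\nu\ge\delta/(\delta+2)$. Thus every number in
$(1/3,1/2]$ is the critical exponent of some summable majorant sequence. If
$\delta>2$, or if the majorants are geometric, convergence is guaranteed
exactly for $\nu>1/2$.

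\section{Application to the Complexity of Geometric Majorants}\label{sc:5}

Truncating the above example shows that geometric majorants can be slow even
when they give convergence. Fix $\nu\in(1/2,1)$ and $L\ge1$, and consider the
following class of equations.

\medskip
{\bf (A3)} {\em $D=\mathbb{R}^n$, the mapping $G$ is strongly monotone with
constant $1$, and
$$
\|G(x)-G(x')\|\le L(\|x-x'\|+\|x-x'\|^\nu)\quad\forall x,x'\in\mathbb{R}^n .
$$}

Let $I(\varepsilon)$ be the supremum of the first index $k$ with
$\|x^k-x^*\|\le\varepsilon$, taken over all $n$, all mappings satisfying
{\bf (A3)}, and all $x^0$ with $\varphi(x^0)<\gamma$.

\begin{theorem}\label{thm:5.1}
Let $1/2<\nu<1$ and $\tau_l=\tau_0\sigma^l$, where $\sigma\in(0,1)$. There are
positive constants $c$ and $C$, depending only on
$\nu,L,\beta,\gamma,\tau_0,\sigma$, such that for all small $\varepsilon>0$
$$
c\,\varepsilon^{-r}\le I(\varepsilon)\le C\varepsilon^{-r},\qquad
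r=\frac{2-2\nu}{2\nu-1}.
$$
The lower bound holds already for $n=2$.
\end{theorem}
{\bf Proof.} \textit{Lower bound.} Since $\sum\tau_l^{1/2}<\infty$, we can take
the mapping (\ref{eq:4.5}) constructed for the exponent $1/2$, with a finite
$N$. Then $w_N=M^2\tau_N$. By Lemma \ref{lm:4.1}, with $h=\|x-x'\|$,
$$
\|G(x)-G(x')\|\le h+C\min\{h^{1/2},\tau_N^{-1/2}h\}
\le h+C\tau_N^{1/2-\nu}h^\nu .
$$
For the mapping (\ref{eq:4.9}) the last coefficient becomes
$CR^{1-\nu}\tau_N^{1/2-\nu}$. Hence $G_R$ satisfies {\bf (A3)} whenever
$\tau_N\ge C_2R^r$, for a suitable constant $C_2$. Set $R=2\varepsilon$ and let
$N$ be the largest index with this property. For small $\varepsilon$ we have
$N>m$, $R^2\Gamma<\gamma$ and $\tau_N<C_2R^r/\sigma$.

Start from $(s_0,0)$ in the unscaled coordinates. The points $x^0,\dots,x^m$
have $|s|\ge4$. These points and all the points with $s\le1/2$ are at distance
at least $1$ from the solution, which becomes $2\varepsilon$ after scaling. By
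(\ref{eq:4.3}), $\tau_m\le1/40$. So, by (\ref{eq:4.6}), the first iterate after
$x^m$ with $s\ge e_N$ has $s\le1/10$ and counter at least $N$. From then on,
$s$ grows by at most $4\tau_N$ per iteration until it exceeds $1/2$. Therefore
$I(\varepsilon)\ge1/(10\tau_N)\ge c\,\varepsilon^{-r}$.

\textit{Upper bound.} Set $\zeta_k=\|G(x^k)\|$, so that
$\|x^k-x^*\|\le\zeta_k\le\sqrt{2\gamma}$. If $k\notin F$, then (\ref{eq:3.1})
gives $\zeta_{k+1}\le\exp(-\beta\lambda_k)\zeta_k$. If $k\in F$, then
(\ref{eq:3.2}) and {\bf (A3)} give
$2(1-\beta)\lambda_k\zeta_k^2\le C(\lambda_k\zeta_k)^{2\nu}$, that is,
$\zeta_k\le C\lambda_k^{1/r}$. Since $\nu(1+1/r)\ge1/r$, we then have
$$
\zeta_{k+1}\le\|G(z^{k+1})\|\le\zeta_k+C(\lambda_k\zeta_k)^\nu
\le C\lambda_k^{1/r}.
$$
Thus there is a constant $C_3$ such that, for each $l\ge0$, the first iterate
with counter $l$ satisfies $\zeta_k\le C_3\tau_l^{1/r}$. Let
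$\lambda_*=(\varepsilon/C_3)^r$. The number of iterates with counter $l$ and
$\zeta_k>\varepsilon$ is zero if $\tau_l\le\lambda_*$, and otherwise is at most
$$
1+\frac{\ln(\tau_l/\lambda_*)}{\beta r\tau_l}.
$$
For each $i\ge0$, at most one index $l$ satisfies
$\sigma^{-i}<\tau_l/\lambda_*\le\sigma^{-i-1}$. The total number of such
iterates is therefore at most
$C\lambda_*^{-1}\sum_{i\ge0}(i+1)\sigma^i\le C\varepsilon^{-r}$. \QED

The proof gives the same two bounds for the stopping rule
$\|G(x^k)\|\le\varepsilon$.

\section{Conclusions}

We examined Konnov's gap function method with non-increasing majorants used as
step-sizes, for strongly monotone H\"older mappings under the assumptions of
Theorem \ref{thm:3.1}. Convergence for arbitrary majorants extends from
Lipschitz mappings to all exponents $\nu>1/2$ and to no smaller exponent. For
$1/3<\nu\le1/2$, the exact requirement is divergence of
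$\sum\tau_l^{(1-\nu)/(2\nu)}$, which is weaker than the divergent series rule.
For geometric majorants and equations, we found the exact complexity exponent,
which tends to infinity as $\nu$ decreases to $1/2$.

For $\nu\le1/3$ the condition $\sum\tau_l=\infty$ is necessary, but we proved
its sufficiency only without constraints. We leave the constrained case open,
as well as sufficiency for $1/3<\nu\le1/2$ when the mapping is monotone only on
the feasible set.

\begin{thebibliography}{99}

\bibitem{Bre73} H. Br\'ezis, {\em Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}, North-Holland,
Amsterdam, 1973.

\bibitem{Bru73} R.E. Bruck, The iterative solution of the equation $y\in x+Tx$
for a monotone operator $T$ in Hilbert space, {\em Bull. Amer. Math. Soc.} 79
(1973), 1258--1261.

\bibitem{CKW25} X. Chen, C.T. Kelley, and L. Wang, A new complexity result for
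strongly convex optimization with locally $\alpha$-H\"older continuous
gradients, arXiv:2505.03506, 2025.

\bibitem{FP03} F. Facchinei and J.-S. Pang, {\em Finite-Dimensional Variational
Inequalities and Complementarity Problems}, Springer, New York, 2003.

\bibitem{FJL01} A. Fischer, V. Jeyakumar, and D.T. Luc, Solution point
characterizations and convergence analysis of a descent algorithm for nonsmooth
continuous complementarity problems, {\em J. Optim. Theory Appl.} 110 (2001),
493--513.

\bibitem{Fuk92} M. Fukushima, Equivalent differentiable optimization problems
and descent methods for asymmetric variational inequality problems, {\em Math.
Program.} 53 (1992), 99--110.

\bibitem{Kon06} I.V. Konnov, Descent method for nonsmooth variational
inequalities, {\em Comput. Math. Math. Phys.} 46 (2006), 1186--1192.

\bibitem{Kon18} I.V. Konnov, A simple adaptive step-size choice for iterative
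optimization methods, arXiv:1802.00339, 2018. By Theorem 5.1 we mean the
convergence theorem in Section 5 of that paper.

\bibitem{LMY22} M.H. Li, K.W. Meng, and X.Q. Yang, Kurdyka--{\L}ojasiewicz
inequality and error bounds of D-gap functions for nonsmooth and nonmonotone
variational inequality problems, arXiv:2212.02759, 2022.

\bibitem{Min62} G.J. Minty, Monotone (nonlinear) operators in Hilbert space,
{\em Duke Math. J.} 29 (1962), 341--346.

\bibitem{PPP09} B. Panicucci, M. Pappalardo, and M. Passacantando, A globally
convergent descent method for nonsmooth variational inequalities, {\em Comput.
Optim. Appl.} 43 (2009), 197--211.

\bibitem{Roc70} R.T. Rockafellar, Monotone operators associated with
saddle-functions and minimax problems, {\em Proc. Sympos. Pure Math.} 18,
Part 1 (1970), 241--250.

\bibitem{SS99} M.V. Solodov and B.F. Svaiter, A new projection method for
variational inequality problems, {\em SIAM J. Control Optim.} 37 (1999),
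765--776.

\bibitem{Taw09} M.A. Tawhid, An unconstrained optimization technique for
nonsmooth nonlinear complementarity problems, {\em J. Inequal. Pure Appl.
Math.} 10 (2009), no. 3, Article 68.

\bibitem{YCGL26} T. Yoon, S. Choudhury, E. Greenberg, and N. Loizou,
Polyak-type extragradient methods for monotone root-finding problems,
arXiv:2609.26581, 2026.

\end{thebibliography}

\end{document}
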